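# The High-Privacy Limit of Multi-Letter Rank-Preserving Dataset Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset with $n\ge2$ rows and $m$ columns of IID Bernoulli$(p)$ elements is obfuscated row by row. The release should preserve the ranking of the rows by degree. It may leak at most $\epsilon$ nats about a victim's identity to an attacker who holds noisy copies of $q$ randomly located elements of the victim's row. Shariatnasab, Shirani and Iyengar posed this problem for $k$-letter test-channels and analyzed $k=1$, where perfect anonymity leaves no rank correlation. We ask how much correlation survives when $k$ is unrestricted.

Fix $p\in(0,1)$ and a query channel with maximal correlation $\rho>0$, and put
$$\theta=\frac{\rho^2q}{m},\qquad d=\min\Big\{q,\ \frac{\log(1/\epsilon)}{\sqrt{1-\theta^2}\,\operatorname{arccosh}(1/\theta)}\Big\}.$$
If $d\to\infty$, $d=o(m)$, and $\theta$ stays away from $1$, we prove that the largest achievable Kendall correlation is $(1+o(1))\sqrt{\pi/(18d)}$. It is attained asymptotically by releasing a slightly randomized version of each degree modulo a period. We also find a threshold for perfect anonymity when $p\le1/2$ and $q/m\to\alpha>0$. With ties broken at random, the largest correlation is of order $m^{-1/2}$ if $\alpha<p(3-2p)$, and is exponentially small if $\alpha>p(3-2p)$.

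## I. Introduction

Removing names from a dataset does not make it anonymous. An attacker who observes a few of a victim's activities can compare this fingerprint with the published rows and locate the victim. Random perturbation weakens the attack, but it also damages the statistics for which the data were published. Shariatnasab, Shirani and Iyengar [1] studied this tension when the statistic is the ranking of the rows by degree. They formulated the problem for test-channels acting on $k$ elements of a row at a time, and analyzed $k=1$.

A single-letter test-channel gives perfect anonymity only if its output is independent of its input. Longer test-channels have more freedom, because the degree depends on the whole row and the fingerprint sees only part of it. This suggests a question: *how well can the released ranking agree with the true one if a fingerprint of length $q$ is useless, or nearly useless, to the attacker?* We answer it with a sharp constant. For example, under perfect anonymity with $q\to\infty$ and $q=o(m)$, the best Kendall correlation is asymptotic to $\sqrt{\pi/(18q)}$. This value does not depend on $n$, $m$, the source bias, or the query noise.

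The closest work on privacy is that of Rassouli, Rosas and Gündüz [2]. They study releases that are independent of each single data sample, which corresponds to $q=1$, and measure utility by mutual information. The closest mathematical results concern $q$-wise independent unbiased bits. The weight of such bits is within $O(q^{-1/2})$ of the binomial law in Kolmogorov distance [3], [4]. This implies the order of our converse, without its constant, when $p=1/2$ and $\epsilon=0$. Boppana, Håstad, Lee and Viola [5] constructed such bits with weight confined to a residue class whose modulus has order $\sqrt{m/q}$. Their construction was used in [6] to show that the order $q^{-1/2}$ is tight. Bogdanov et al. [7] showed that, for symmetric distributions, exact agreement of short marginals forces approximate agreement of longer ones. Our problem asks for a whole ordered family of distributions that average to the source, and Kendall's correlation is a quadratic functional of that family.

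Our contributions are the following.

- We determine the optimal correlation over all $k$-letter strategies, to a factor $1+o(1)$, in the high-privacy regime described in the abstract (Theorem 1).
- We construct a family of strategies, called phase strategies, that attains this optimum.
- We locate the fraction of queried columns beyond which perfect anonymity forces the released degree to be almost independent of the true degree (Theorem 2).

The proofs use several existing tools. The converse uses Hörmander's asymmetric form of Bohr's inequality [8]. The frequency cutoff $\sqrt{2q}$ that appears at $\epsilon=0$ is the Mhaskar–Rakhmanov–Saff number of the Gaussian weight [9]. Combining duality with a maximum principle is a familiar method in statistical inverse problems; see, for example, [10].

*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\bar p=1-p$. Matrices are written in sans-serif. The forward difference operator is $\nabla$, and $\varphi$ is the standard normal density. Limits are taken as $m\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $m$ or $n$ and may change between occurrences.

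## II. Problem Formulation

We use the binary model of [1].

**Random Dataset:** The matrix $\mathsf X$ has $n\ge2$ rows, $m$ columns, and IID Bernoulli$(p)$ elements, where $p\in(0,1)$ is fixed. Alice releases a binary matrix $\mathsf Y$ of the same size. The degree of a row is its sum. The degrees of the $i$th rows of $\mathsf X$ and $\mathsf Y$ are $S_i$ and $T_i$.

**Definition 1 (Strategy).** Let $k$ divide $m$. A $k$-letter strategy [1, Def. 3] partitions the columns uniformly at random into blocks of size $k$. It then passes every block of every row independently through one test-channel $P_{Y^k|X^k}$. A *strategy* is a $k$-letter strategy for some $k$.

The choice $k=m$ allows an arbitrary channel on rows. Mechanisms that process several rows jointly are outside this definition and are not considered.

**Privacy Objective:** The victim $U$ is uniform on $[n]$. Eve does not choose the queried columns. We model them as a uniformly random sequence $J$ of $q$ distinct columns, which Eve learns. The variables $U$, $J$ and $(\mathsf X,\mathsf Y)$ are independent. The fingerprint $F^q$ is obtained by passing $X_{U,J_1},\dots,X_{U,J_q}$ independently through a fixed channel $P_{F|X}$ with finite output alphabet. We assume that
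$$\rho^2\triangleq \frac{\operatorname{Var}(\mathbb E[X|F])}{\operatorname{Var}(X)}>0 .$$
The leakage is $L\triangleq I(U;F^q,J,\mathsf Y)$. Unlike [1], we do not divide it by $q$.

**Rank-Preservation Objective:** Utility is measured by Kendall's correlation
$$\tau\triangleq\mathbb E[\operatorname{sgn}(S_1-S_2)\operatorname{sgn}(T_1-T_2)].$$

**Remark 1.** If ties in the two rankings are broken independently at random, the distortion of [1, Def. 2] satisfies $\mathbb E\,d_{KRCC}=(1-\tau)/4$. If ties are broken by row index, as in [1], then $\tau$ is replaced by $\tau+P(S_1=S_2,\,T_1=T_2)$. The extra term is $O(m^{-1/2})$ and is present even for a constant release. It does not affect Theorem 1 or Theorem 2(i).

**Definition 2 (Optimal Correlation).** For $\epsilon\ge0$, let $\tau^*(m,q,\epsilon)$ be the supremum of $\tau$ over all strategies with $L\le\epsilon$.

We omit $n$ from the notation because all our bounds are uniform in $n\ge2$.

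**Definition 3 (Phase Strategy).** Let $h^{(1)},\dots,h^{(N)}:\{0,\dots,m\}\to\mathbb C$ satisfy $\mathbb E\,h^{(j)}(S_1)=0$ and
$$P(v|s)\triangleq1+2\operatorname{Re}\sum_{j=1}^Nh^{(j)}(s)e^{-2\pi ijv}\ge0\qquad\text{for all }s\text{ and all }v\in[0,1).$$
For a row of degree $s$, the phase strategy draws $V$ with density $P(\cdot|s)$ and releases a uniformly random row of degree $\lfloor mV\rfloor$. This is an $m$-letter strategy.

## III. Characterizing the Tradeoff at High Privacy

Define
$$\theta\triangleq\frac{\rho^2q}m,\qquad g(\theta)\triangleq\sqrt{1-\theta^2}\,\log\frac{1+\sqrt{1-\theta^2}}{\theta},\qquad d\triangleq\min\Big\{q,\frac{\log(1/\epsilon)}{g(\theta)}\Big\},$$
with $d=q$ when $\epsilon=0$. The first theorem shows that $d$ acts as an effective fingerprint length.

**Theorem 1.** Fix $p\in(0,1)$ and $P_{F|X}$ with $\rho>0$. Let $n\ge2$, $q\in[m]$ and $\epsilon\in[0,1)$ depend on $m$ in any way such that $\limsup\theta<1$, $d\to\infty$ and $d/m\to0$. Then
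$$\tau^*(m,q,\epsilon)=(1+o(1))\sqrt{\frac{\pi}{18\,d}},$$
and phase strategies attain this asymptotic value.

*Proof.* See Appendix A.

The two terms in the definition of $d$ give the following special cases.

**Corollary 1.** Fix $p$ and $P_{F|X}$ as in Theorem 1.

(i) If $q\to\infty$ and $q=o(m)$, then $\tau^*(m,q,0)\sim\sqrt{\pi/(18q)}$.

(ii) If $q/m\to\alpha>0$, $\rho^2\alpha<1$, $\epsilon\to0$ and $\log(1/\epsilon)=o(m)$, then
$$\tau^*(m,q,\epsilon)\sim\sqrt{\frac{\pi\,g(\rho^2\alpha)}{18\log(1/\epsilon)}} .$$

The proof shows that the leakage constraint acts as a sharp high-pass filter on the standardized degree. The release can carry almost nothing at frequencies below $\sqrt{2d}$, and it can carry frequencies above $\sqrt{2d}$ at almost full amplitude. The best use of these frequencies is a sawtooth, namely the degree modulo a period close to $\pi\sqrt{2mp\bar p/d}$.

**Remark 2.** The result is specific to Kendall's coefficient. Under the assumptions of Theorem 1, every strategy with $L\le\epsilon$ has Spearman correlation $o(d^{-1/2})$; see (8). The optimal release gains its advantage on pairs of users whose degrees are close.

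Theorem 1 does not cover perfect anonymity when $q$ is proportional to $m$. The period above is then bounded, and it matters that degrees are integers. The next theorem shows that this produces a threshold.

**Theorem 2.** Fix $p$ and $P_{F|X}$ as in Theorem 1. Put $p_0=\min\{p,\bar p\}$ and $\alpha^*=p_0(3-2p_0)$. Let $q/m\to\alpha\in(0,1]$. For all large $m$ the following hold.

(i) If $\alpha<\alpha^*$, then $c\,m^{-1/2}\le\tau^*(m,q,0)\le C\,m^{-1/2}$.

(ii) If $\alpha>\alpha^*$, then every strategy with $L=0$ satisfies $\|P_{S_1,T_1}-P_{S_1}P_{T_1}\|_{TV}\le e^{-cm}$. In particular, $\tau^*(m,q,0)\le4e^{-cm}$.

*Proof.* See Appendix B.

For small $p$, the critical fingerprint length is thus about three times the mean degree.

## IV. Numerical Examples

The values below are evaluations of the asymptotic formulas. They are not simulations or finite-length guarantees.

### A. Perfect Anonymity

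For $q=25$, $100$ and $400$, Corollary 1(i) gives $\tau^*\approx0.084$, $0.042$ and $0.021$. A single-letter strategy with $L=0$ has $\tau=0$, since Lemma 1(a) below with $\psi(t)=t/m$ forces $\operatorname{Cov}(X,Y)=0$. For $p=0.01$, $0.1$, $0.25$ and $0.5$, the threshold $\alpha^*$ equals $0.0298$, $0.28$, $0.625$ and $1$.

### B. Long Fingerprints

Take $p=1/2$ and BSC$(0.1)$ query noise, as in [1], so that $\rho^2=0.64$. Let $\epsilon=10^{-9}$.

| $q/m$ | $g(\theta)$ | $d$ | $\sqrt{\pi/(18d)}$ |
|---|---|---|---|
| 0.1 | 3.43 | 6.0 | 0.170 |
| 0.5 | 1.71 | 12.1 | 0.120 |
| 1 | 0.78 | 26.5 | 0.081 |

## V. Conclusion

For row-by-row obfuscation of binary IID data, in the regime of Theorem 1, the privacy-utility tradeoff depends to first order only on the effective fingerprint length $d$. A noisy modular release is asymptotically optimal. Under perfect anonymity, the dependence between true and released degrees becomes exponentially small once the queried fraction exceeds $\alpha^*$. We have not determined the optimum for bounded $d$, the constant in Theorem 2(i), or the behavior at $\alpha=\alpha^*$.

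## Appendix A: Proof of Theorem 1

Given the column partition, the pairs $(S_i,T_i)$ are IID, and their law does not depend on the partition. Since $J$ is uniform, the law of $F^q$ given $(U,\mathsf X,\mathsf Y)$ depends only on $S_U$. Write $(S,T)=(S_U,T_U)$, and let primes denote independent copies.

Let $\mu$ be the law of $S$, let $\sigma^2=mp\bar p$, and let $Z=(S-mp)/\sigma$. We identify a function $h:\{0,\dots,m\}\to\mathbb C$ with $h(S)$, and $\|h\|_r$ is its $L^r(\mu)$ norm. With $\chi_j=(X_{U,j}-p)/\sqrt{p\bar p}$, the Krawtchouk polynomials
$$K_\ell=\binom m\ell^{-1/2}\sum_{A\subseteq[m],\,|A|=\ell}\ \prod_{j\in A}\chi_j,\qquad 0\le\ell\le m,$$
form an orthonormal basis of $L^2(\mu)$, and $K_\ell$ has degree $\ell$ in $S$. Put $h_\ell=\mathbb E[hK_\ell]$ and
$$\hat h(z)=\mathbb E[he^{izZ}],\qquad \operatorname{Stab}_\beta(h)=\sum_\ell\beta^\ell|h_\ell|^2,\qquad\Lambda(h)=\sum_{\ell\le q}\lambda_\ell|h_\ell|^2,$$
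where $\lambda_\ell=\rho^{2\ell}\binom q\ell/\binom m\ell$. For $\ell\le q$ we have $(\theta/e)^\ell\le\lambda_\ell\le\theta^\ell$.

### 1. Leakage as a quadratic form

For $\psi:\{0,\dots,m\}\to[0,1]$, call $h(s)=\mathbb E[\psi(T)|S=s]-\mathbb E\psi(T)$ a *response* of the strategy. Every response has mean zero and satisfies $\|h\|_\infty\le1$.

**Lemma 1.** (a) Every response satisfies $\Lambda(h)\le2L$. (b) Every phase strategy satisfies $L\le2\sum_j\Lambda(h^{(j)})$.

*Proof.* The pair $(S,F^q)$ is independent of $J$, so we may compute its law with $J=(1,\dots,q)$. Then
$$\mathbb E[K_\ell|F^q]=\binom m\ell^{-1/2}\sum_{A\subseteq[q],\,|A|=\ell}\ \prod_{j\in A}\mathbb E[\chi_j|F_j].$$
The variables $\mathbb E[\chi_j|F_j]$ are independent and centered, with variance $\rho^2$. Hence
$$\mathbb E\big|\mathbb E[h|F^q]\big|^2=\Lambda(h).\tag{1}$$

(a) By symmetry and data processing,
$$L\ge I(U;F^q,T_1,\dots,T_n)\ge D(P_{F^q,T_1|U=1}\,\|\,P_{F^q,T_1}).$$
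The two laws have the same $F^q$-marginal. Under them, the conditional means of $\psi(T_1)-\mathbb E\psi(T)$ given $F^q$ are $\mathbb E[h|F^q]$ and $\frac1n\mathbb E[h|F^q]$, respectively. Pinsker's inequality, applied conditionally on $F^q$, gives $L\ge2(1-1/n)^2\Lambda(h)\ge\Lambda(h)/2$.

(b) For a phase strategy, $J$ is independent of $(U,F^q,\mathsf Y)$, and the victim's phase $V_U$ is uniform. Therefore
$$L=I(U;F^q|\mathsf Y)\le I(U,\mathsf Y;F^q)\le I(V_U;F^q).$$
Relative entropy is at most the $\chi^2$-divergence, so $L\le\mathbb E\int_0^1(\mathbb E[P(v|S)\,|\,F^q]-1)^2dv$. Parseval's identity and (1) give the claim. ∎

### 2. The correlation of a phase strategy

Call $A:\mathbb Z\to\mathbb C$ *slowly varying* if $\sup|\nabla^rA|=O(\sigma^{-r})$ for $r=0,1,2$.

**Lemma 2.** Fix $N$ and let $0<a\le\pi/N$. Suppose that a phase strategy satisfies $|h^{(j)}(s)-A_j(s)e^{ijas}|\le\delta$ for $j\in[N]$ and $0\le s\le m$, where each $A_j$ is slowly varying. Then
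$$\tau=\sum_{j=1}^N\frac2{\pi j}\cot\frac{ja}2\,\sum_s\mu(s)^2|A_j(s)|^2+O\big((a\sigma)^{-2}+\delta+m^{-1}\big).$$

*Proof.* Since $P(T=T')=1/m$, replacing $T,T'$ by $V,V'$ changes $\tau$ by at most $1/m$. Let $\operatorname{saw}(u)=\sum_{j\ge1}\frac2{\pi j}\sin2\pi ju$, which equals $1-2u$ on $(0,1)$. For distinct $v,v'\in(0,1)$,
$$\operatorname{sgn}(v-v')=\operatorname{saw}(v-v')-\operatorname{saw}(v)+\operatorname{saw}(v').$$
Also, $\mathbb E[e^{2\pi ijV}|S]$ equals $h^{(j)}(S)$ for $j\in[N]$ and vanishes for $j>N$. Thus
$$\tau=\sum_{j=1}^N\frac2{\pi j}\operatorname{Im}\mathbb E\Big[\operatorname{sgn}(S-S')\big(h^{(j)}(S)\overline{h^{(j)}(S')}-2h^{(j)}(S)\big)\Big]+O(m^{-1}).$$
At a cost of $O(\delta)$, replace $h^{(j)}(s)$ by $A(s)e^{ia's}$, where $A=A_j$ and $a'=ja$.

The binomial law is unimodal with maximum $O(1/\sigma)$, so $\|\nabla\mu\|_{\ell^1}=O(1/\sigma)$. Writing $\mu$ as a convolution of two binomial laws of about half the length gives $\|\nabla^2\mu\|_{\ell^1}=O(\sigma^{-2})$. Hence $\|\nabla^2(\mu A)\|_{\ell^1}=O(\sigma^{-2})$ for every slowly varying $A$.

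The function $\Psi(s)=\mathbb E\operatorname{sgn}(s-S')$ is slowly varying, because $\nabla\Psi(s)=\mu(s)+\mu(s+1)$. The linear term is $-2\sum_s\mu(s)A(s)\Psi(s)e^{ia's}$. It is $O((a\sigma)^{-2})$ by two summations by parts.

For the quadratic term, put $\nu(x)=\sum_s(\mu A)(s+x)\overline{(\mu A)(s)}$. Then $\nu(-x)=\overline{\nu(x)}$ and $\|\nabla^2\nu\|_{\ell^1}=O(\sigma^{-2})$. The term equals $2i\operatorname{Im}\sum_{x\ge0}\nu(x)e^{ia'x}$. Two summations by parts, together with $|\nabla\nu(0)|\le\|\nabla^2\nu\|_{\ell^1}$, give
$$\sum_{x\ge0}\nu(x)e^{ia'x}=\frac{\nu(0)}{1-e^{ia'}}+O((a\sigma)^{-2}).$$
Finally, $2\operatorname{Im}(1-e^{ia'})^{-1}=\cot(a'/2)$. ∎

### 3. The frequency cutoff

We first find the cutoff for the form $\operatorname{Stab}_\beta$, and then transfer it to $\Lambda$.

**Lemma 3.** Fix $\beta\in(0,1)$ and a positive $\kappa\neq1$. Let $D\to\infty$ with $D=o(m)$. There is $c>0$ such that the following hold for large $m$.

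(a) If $\kappa<1$, $\|h\|_\infty\le1$ and $\operatorname{Stab}_\beta(h)\le e^{-g(\beta)D}$, then $|\hat h(x)|\le e^{-cD}$ for all real $x$ with $|x|\le\kappa\sqrt{2D}$.

(b) If $\kappa>1$, there is $h$ with $\|h-e^{i\kappa\sqrt{2D}Z}\|_\infty\le e^{-cD}$ and $\operatorname{Stab}_\beta(h)\le e^{-g(\beta)D}$.

*Proof.* Let $z\in\mathbb C$ with $|z|=O(\sqrt D)$. Since $\chi_j$ takes two values, we can write $e^{iz\chi_j/\sqrt m}=b_0(1+b_1\chi_j)$. Taylor expansion gives $b_0^m=\mathbb Ee^{izZ}=e^{-z^2/2+o(D)}$ and $m|b_1|^2=|z|^2+o(D)$. Multiplying over $j$,
$$\hat h(z)=b_0^m\sum_\ell b_1^\ell\binom m\ell^{1/2}h_\ell .$$
By Cauchy–Schwarz, $|\hat h(z)|\le|b_0|^m(1+|b_1|^2/\gamma)^{m/2}\operatorname{Stab}_\gamma(h)^{1/2}$ for every $\gamma>0$. Also, $|\hat h(z)|\le\|h\|_\infty\mathbb Ee^{-Z\operatorname{Im}z}$.

Consider the subharmonic function
$$u_h(w)=D^{-1}\log|\hat h(\sqrt{2D}\,w)|+\operatorname{Re}(w^2).$$
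For fixed $\gamma$, the bounds above give the following, uniformly in $h$ and for $w$ in compact sets:
$$u_h(w)\le\frac{\log\operatorname{Stab}_\gamma(h)}{2D}+\frac{|w|^2}\gamma+o(1),\tag{2}$$
$$u_h(w)\le(\operatorname{Re}w)^2+o(1)\qquad\text{if }\|h\|_\infty\le1.\tag{3}$$

Write $\beta=1/\cosh b$, so that $g\triangleq g(\beta)=b\tanh b$. The function
$$H(t,\xi)=\tfrac12+t\tanh b+\tfrac\beta2\cosh(2t-b)\cos2\xi$$
is harmonic, and it is $\pi$-periodic in $\xi$. Since $|\cosh(t+i\xi)|^2=\frac12(\cosh2t+\cos2\xi)$,
$$H(0,\xi)=\cos^2\xi,\qquad H(\tfrac b2,\xi)=\tfrac g2+\beta|\cosh(\tfrac b2+i\xi)|^2,\qquad H(b,\xi)=g+\cos^2\xi.\tag{4}$$
Moreover, $\partial_tH(t,0)=2\beta\sinh t\cosh(b-t)$.

(a) Put $w=\beta\cosh(t+i\xi)$ with $b/2\le t\le b$. By (4), the bound $u_h(w)\le H(t,\xi)-g+o(1)$ follows at $t=b/2$ from (2) with $\gamma=\beta$, and at $t=b$ from (3). The maximum principle extends it to all $t\in[b/2,b]$.

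At the real points $w=\pm\beta\cosh t$, this reads
$$D^{-1}\log|\hat h(\sqrt{2D}w)|\le e_1(t)+o(1),\qquad e_1(t)=H(t,0)-g-\beta^2\cosh^2t .$$
We have $e_1(b)=0$ and $e_1'(t)=2\beta^2\sinh t\,\sinh b\,\sinh(b-t)$. So $e_1$ is increasing and negative on $[b/2,b)$.

For real $w$ with $|w|\le\beta\cosh(b/2)$, inequality (2) bounds the same quantity by $(1/\beta-1)w^2-g/2+o(1)\le e_1(b/2)+o(1)$. The two bounds together are uniformly negative on $[-\kappa,\kappa]$.

(b) Suppose that $\|f\|_1\le1$ and $\operatorname{Stab}_{1/\beta}(f)\le e^{gD}$. Put $w=\cosh(t+i\xi)$ with $0\le t\le b/2$. The bound $u_f(w)\le H(t,\xi)+o(1)$ holds at $t=0$, because $|\hat f|\le1$ on the real line. It holds at $t=b/2$ by (2) with $\gamma=1/\beta$. By the maximum principle it holds in between.

If $\kappa=\cosh t$ with $0<t\le b/2$, we obtain
$$D^{-1}\log|\hat f(\kappa\sqrt{2D})|\le e_2(t)+o(1),\qquad e_2(t)=H(t,0)-\cosh^2t.$$
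Here $e_2(0)=0$ and $e_2'(t)=2\sinh t\,(\beta\cosh(b-t)-\cosh t)<0$, so $e_2(t)<0$. If $\kappa>\cosh(b/2)$, inequality (2) gives the bound $g/2-(1-\beta)\kappa^2+o(1)\le e_2(b/2)+o(1)$. In both cases $|\mathbb E[fe^{i\kappa\sqrt{2D}Z}]|\le e^{-cD}$.

On our finite-dimensional space, the dual of the norm $\max\{\|f\|_1,\ e^{-gD/2}\operatorname{Stab}_{1/\beta}(f)^{1/2}\}$ is the infimal convolution of the two dual norms. Therefore
$$\min_h\Big\{\|e^{i\kappa\sqrt{2D}Z}-h\|_\infty+e^{gD/2}\operatorname{Stab}_\beta(h)^{1/2}\Big\}\le e^{-cD}.\qquad∎$$

It suffices to prove Theorem 1 along subsequences on which $\theta$ converges. We assume from now on that $\theta\to\theta_0\in[0,1)$.

**Lemma 4.** Under the assumptions of Theorem 1, fix a positive $\kappa\ne1$. There is $c>0$ such that the following hold for large $m$.

(a) If $\kappa<1$, $\|h\|_\infty\le1$ and $\Lambda(h)\le2\epsilon$, then $|\hat h(x)|\le e^{-cd}$ for all real $x$ with $|x|\le\kappa\sqrt{2d}$.

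(b) If $\kappa>1$, there is a mean-zero $h$ with $\|h-e^{i\kappa\sqrt{2d}Z}\|_\infty\le e^{-cd}$ and $\Lambda(h)\le o(1)\cdot\epsilon$.

*Proof.* Fix $\eta\in(0,1)$ with $\eta<|\kappa^2-1|$. We apply Lemma 3 with $D=(1-\eta)d$ for (a), and with $D=(1+\eta)d$ for (b). The constant $\kappa\sqrt{d/D}$ lies on the same side of $1$ as $\kappa$.

*Case $\theta_0>0$.* Here $d=o(q)$, so $\epsilon=e^{-(g(\theta_0)+o(1))d}$. Take $\beta=\theta_0$, and choose $C$ with $\beta^C<e^{-2g(\beta)}$. Uniformly for $\ell\le Cd$,
$$\lambda_\ell=\prod_{i=0}^{\ell-1}\rho^2\frac{q-i}{m-i}=\beta^\ell e^{o(d)}.$$
If $\|h\|_\infty\le2$, the terms with $\ell>Cd$ contribute $O(e^{-2g(\beta)d})$ to both $\Lambda(h)$ and $\operatorname{Stab}_\beta(h)$. So each of these forms is at most $e^{o(d)}$ times the other, plus $O(e^{-2g(\beta)d})$.

Part (a) now follows from Lemma 3(a). For (b), take $h$ from Lemma 3(b) and subtract its mean. This does not increase $\Lambda$, and $|h_0|\le\operatorname{Stab}_\beta(h)^{1/2}$ is exponentially small in $d$.

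*Case $\theta_0=0$, part (a).* We use $g(x)=\log(2/x)+o(1)$ as $x\to0$. In particular, $\epsilon\le\theta^d$ for large $m$. With $d_1=(1-\eta/2)d\le q$,
$$\sum_{\ell\le d_1}|h_\ell|^2\le2\epsilon\,(e/\theta)^{d_1}\le2(e\theta^{\eta/2})^d .$$
Hence $\operatorname{Stab}_\beta(h)\le2\beta^{d_1}$ for every fixed $\beta\in(0,1)$ and large $m$. Choose $\beta$ so small that $(1-\eta/2)\log(1/\beta)>(1-\eta)g(\beta)$, and apply Lemma 3(a).

*Case $\theta_0=0$, part (b).* Let $d_2=\lceil(1+\eta/2)d\rceil$. Take $h$ from Lemma 3(b), with $\beta$ so small that $g(\beta)\ge\log(1/\beta)$. For large $m$,
$$\sum_{\ell\le d_2}|h_\ell|^2\le\beta^{D-d_2}\le\beta^{\eta d/3}.$$
By hypercontractivity [11, Ch. 10], every polynomial $Q$ of degree at most $\ell$ in IID Bernoulli$(p)$ variables satisfies $\|Q\|_2\le C_p^\ell\|Q\|_1$, where $C_p$ depends only on $p$. So if $\beta$ is small enough, every polynomial $Q$ in $S$ of degree at most $d_2$ satisfies
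$$|\mathbb E[hQ]|\le\beta^{\eta d/6}C_p^{d_2}\|Q\|_1\le e^{-d}\|Q\|_1 .$$
By the Hahn–Banach theorem, there is $f$ with $\|f\|_\infty\le e^{-d}$ such that $h-f$ is orthogonal to all these polynomials.

Replace $h$ by $h-f$, which has mean zero. If $d_2\ge q$, then $\Lambda(h)=0$. Otherwise $d<q$, so $\epsilon=\theta^{(1+o(1))d}$, and $\Lambda(h)\le4\theta^{d_2}=o(\epsilon)$. ∎

### 4. A spectral gap bounds the correlation

We use the first-derivative case of Hörmander's inequality.

**Theorem 3 ([8]).** Let $W:\mathbb R\to\mathbb R$ be bounded and Lipschitz, with $-a_1\le W'\le a_2$ almost everywhere, where $a_1,a_2>0$. If the distributional Fourier transform of $W$ vanishes on $(-1,1)$, then $|W|\le\pi a_1a_2/(a_1+a_2)$.

Frequencies here are angular, so equality is attained by a triangular wave of period $2\pi$.

**Lemma 5.** Let $\Omega\to\infty$. Suppose that every response of a strategy satisfies $|\hat h(x)|\le\Omega^{-4}$ for $x\in[-\Omega,\Omega]$. Then $\tau\le(1+o(1))\sqrt\pi/(3\Omega)$.

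*Proof.* We first remove ties. Let $\tilde Z$ be $Z$ plus an independent variable that is uniform on $(-\frac1{2\sigma},\frac1{2\sigma})$. Given $T=t$, let $V$ be uniform between $P(T<t)$ and $P(T\le t)$, independently of everything else. Then $V$ is uniform on $[0,1]$, and
$$\tau=4P(\tilde Z'\le\tilde Z,\ V'\le V)-1.$$
Let $f_m$ and $\Phi_m$ be the density and distribution function of $\tilde Z$. By the local limit theorem, $f_m\to\varphi$ uniformly and in $L^1$. Define
$$G_v(z)=P(\tilde Z\le z,\ V\le v)-v\Phi_m(z).$$
Then
$$\tau=4\,\mathbb E\,G_V(\tilde Z)+4\operatorname{Cov}(\Phi_m(\tilde Z),V).\tag{5}$$

The function $h^v(s)=P(V\le v|S=s)-v$ is a response. On the cell corresponding to $S=s$ we have $G_v'=h^v(s)f_m$. Consequently $-vf_m\le G_v'\le(1-v)f_m$, and the Fourier transform of $G_v$ satisfies $|x\,\mathcal FG_v(x)|\le|\widehat{h^v}(x)|$. Also $|G_v|\le\min\{\Phi_m,1-\Phi_m\}$, so $|\mathcal FG_v|\le\mathbb E|\tilde Z|=O(1)$. Splitting the integral at $|x|=\Omega^{-4}$ gives, uniformly in $v$,
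$$\int_{-\Omega}^\Omega|\mathcal FG_v(x)|\,dx=O(\Omega^{-4}\log\Omega).\tag{6}$$

We claim that, uniformly in $v$ and $z$,
$$|G_v(z)|=O(1/\Omega),\qquad\Omega\,G_v(z)\le\pi v(1-v)\varphi(z)+o(1).\tag{7}$$
Take any sequences $v_m$ and $z_m$, and set $W_m(y)=\Omega\,G_{v_m}(z_m+y/\Omega)$. These functions have bounded Lipschitz constants. Let $\phi$ be a Schwartz function whose Fourier transform is supported in $(-1,1)$. By (6), $\sup|W_m*\phi|\to0$. Choosing one such $\phi$ with $\int\phi=1$ gives $\sup|W_m-W_m*\phi|=O(\int|y\phi(y)|dy)$. This proves the first bound in (7).

Every subsequence now has a further subsequence on which $v_m\to v$, $\varphi(z_m)\to\varphi_0$, and $W_m\to W$ locally uniformly. The limit is bounded and satisfies $-v\varphi_0\le W'\le(1-v)\varphi_0$. It also satisfies $W*\phi=0$ for every $\phi$ as above. Theorem 3 gives $W(0)\le\pi v(1-v)\varphi_0$. (If a derivative bound is zero, enlarge it and pass to the limit.) This proves (7).

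Next, Fubini's theorem gives
$$\operatorname{Cov}(\Phi_m(\tilde Z),V)=\int_0^1\!\!\int G_v(z)f_m(z)\,dz\,dv=o(1/\Omega).\tag{8}$$
For the last step, replacing $f_m$ by $\varphi$ costs $o(1/\Omega)$ by (7). Then $|\int G_v\varphi|\le\int|\mathcal FG_v(x)|e^{-x^2/2}dx$, which is $o(1/\Omega)$ by (6) and the boundedness of $\mathcal FG_v$.

Finally, the first bound in (7) shows that $(\tilde Z,V)$ converges in law to an independent pair. Hence
$$\mathbb E[V(1-V)\varphi(\tilde Z)]\to\frac16\int\varphi^2=\frac1{12\sqrt\pi}.$$
Substituting (7) and (8) into (5) gives $\Omega\tau\le\sqrt\pi/3+o(1)$. ∎

### 5. Completion of the proof

*Converse.* Fix $\kappa\in(0,1)$ and let $L\le\epsilon$. By Lemmas 1(a) and 4(a), Lemma 5 applies with $\Omega=\kappa\sqrt{2d}$. Letting $\kappa\uparrow1$ gives $\limsup\sqrt d\,\tau^*\le\sqrt{\pi/18}$.

*Achievability.* Fix $\kappa>1$ and $N\ge2$. Put $\omega=\kappa\sqrt{2d}$ and $c_j=(1-1/N)(1-j/N)$. Since the Fejér kernel is nonnegative,
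$$1+2\sum_{j=1}^Nc_j\cos j\xi\ge1/N\qquad\text{for all }\xi.$$
Let $h^{(j)}$ be $c_j$ times the function given by Lemma 4(b) with $j\kappa$ in place of $\kappa$. Then $\|h^{(j)}-c_je^{ij\omega Z}\|_\infty\le e^{-cd}$. For large $m$ these functions therefore define a phase strategy, and Lemma 1(b) gives $L\le\epsilon$.

Apply Lemma 2 with $a=\omega/\sigma\to0$ and with constant functions $A_j$ of modulus $c_j$. Since $\sum_s\mu(s)^2\sim1/(2\sqrt\pi\sigma)$,
$$\tau=(1+o(1))\frac{2}{\pi^{3/2}\omega}\sum_{j=1}^N\frac{c_j^2}{j^2}.$$
The sum tends to $\pi^2/6$ as $N\to\infty$. Letting also $\kappa\downarrow1$ gives $\liminf\sqrt d\,\tau^*\ge\sqrt{\pi/18}$. A diagonal choice of $N$ and $\kappa$ gives a single sequence of phase strategies attaining the limit. ∎

## Appendix B: Proof of Theorem 2

Complementing both datasets exchanges $p$ and $\bar p$, so we assume $p\le1/2$. Put $r=p/\bar p$ and $M=m-q$. Note that $1-\alpha^*=\bar p(1-2p)$.

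The condition $\Lambda(h)=0$ says that $h$ is orthogonal to all polynomials of degree at most $q$. It is equivalent to
$$h(m-x)=(-r)^xP(x)\quad(0\le x\le m)\qquad\text{for a polynomial }P\text{ of degree less than }M.\tag{9}$$
Indeed, $\mu(m-x)=p^m\binom mxr^{-x}$, and the $m$th difference annihilates polynomials of degree less than $m$. So the functions in (9) have the required orthogonality, and both spaces have dimension $M$.

For $r<1$, the generating functions $G(z)=\sum_{x\ge0}G_xz^x$ of the sequences $G_x=r^xP(x)$ are exactly the functions
$$G(z)=\frac{Q(z)}{(1-rz)^M},\qquad\deg Q<M.\tag{10}$$
We use the disc automorphism $B(z)=(z-r)/(1-rz)$. It satisfies $B(1)=1$ and $B'(1)=1/(1-2p)$.

**Proof of (ii).** Here $p<1/2$, and we can fix $x_0$ with
$$\frac{1-\alpha}{1-2p}<x_0<\bar p .$$
Let $L=0$ and let $h$ be a response. By Lemma 1(a), $h$ has the form (9). Let $G$ be the corresponding function (10), and put $\Sigma=\sum_{x\ge0}|G_x|<\infty$.

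The function $G/B^M=Q(z)/(z-r)^M$ is holomorphic on $|z|\ge1$, including at infinity, and is bounded by $\Sigma$ on the unit circle. It is therefore bounded by $\Sigma$ on $|z|\ge1$. For $1<R<1/r$, the maximum of $|B|$ on $|z|=R$ is $B(R)$. Cauchy's estimate gives
$$|G_x|\le\Sigma\,B(R)^MR^{-x}.$$
Since $(1-\alpha)B'(1)<x_0$, we can fix $R$ near $1$ with $B(R)^{1-\alpha}<R^{x_0}$. Then
$$\sum_{x\ge x_0m}|G_x|\le\Sigma e^{-cm}.$$

For $x\le m$ we have $|G_x|=|h(m-x)|\le1$. Hence $\Sigma\le m+1+\Sigma e^{-cm}$, and so $\Sigma\le2(m+1)$. It follows from Hoeffding's inequality that
$$\|h\|_1\le P(m-S<x_0m)+2(m+1)e^{-cm}\le e^{-c'm}.$$
For $\psi=\mathbb 1_{\{t\}}$ we have $\|h\|_1=\sum_s|P_{S,T}(s,t)-P_S(s)P_T(t)|$. Summing over the $m+1$ values of $t$ proves the total variation bound. An independent pair has $\tau=0$, so $|\tau|\le4\|P_{S,T}-P_SP_T\|_{TV}$.

**Proof of (i), upper bound.** Write $\tau_m=\tau^*(m,q,0)$, and suppose that $\sqrt m\,\tau_m\to\infty$ along a subsequence. Then $q'=\lceil\max\{\tau_m^{-2},\sqrt m\}\rceil$ tends to infinity and is $o(m)$. Zero leakage against $q$ queries implies zero leakage against $q'\le q$ queries. Since $\pi/18<1$, Theorem 1 gives, for large $m$,
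$$\tau_m\le\tau^*(m,q',0)<1/\sqrt{q'}\le\tau_m ,$$
which is a contradiction.

**Proof of (i), lower bound.** We will find a fixed $t_0\in(-\pi,0)$ and a function $h$ of the form (9) such that
$$h(s)=A(s)e^{i(\pi+t_0)s}+O(e^{-cm}),\qquad\sum_s\mu(s)^2|A(s)|^2\ge c\,m^{-1/2},\tag{11}$$
with $A$ slowly varying. Such an $h$ is uniformly bounded, so a small constant multiple of it defines a phase strategy with $N=1$. This strategy has $L=0$ by Lemma 1(b). It has $\tau\ge cm^{-1/2}$ by Lemma 2, since $\cot((\pi+t_0)/2)>0$.

If $p=1/2$, fix $t_0$ with $-(1-\alpha)/3<t_0<0$. Let $P$ be the Taylor polynomial of $e^{-it_0x}$ of degree $M-1$. Its error on $[0,m]$ is at most $(e|t_0|m/M)^M\le e^{-cm}$. So (11) holds with $A$ a unimodular constant.

Now let $p<1/2$, and write $B(e^{it})=e^{i\Theta(t)}$. The function $\Theta$ is smooth and satisfies $\Theta'>0$, $\Theta(t+2\pi)=\Theta(t)+2\pi$, and $\Theta'(0)=1/(1-2p)$. The condition $\alpha<\alpha^*$ says that $\bar p/\Theta'(0)<1-\alpha$. We can therefore fix $t_0<0$ near $0$ and $\gamma>0$ such that
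$$\gamma<\bar p/\Theta'(t_0)<1-\alpha-\gamma .$$
Put $M_1=\lfloor m\bar p/\Theta'(t_0)\rfloor$, $M_2=\lfloor\gamma m\rfloor$ and $\Delta(t)=\Theta(t)-\Theta(t_0)$. Define
$$G(e^{it})=\sqrt m\ \frac{e^{iM_1\Delta(t)}}{1-re^{it}}\Big(\frac{1+\cos\Delta(t)}2\Big)^{M_2}.$$
This is a linear combination of the functions $B(z)^j/(1-rz)$ with $|j-M_1|\le M_2$. For large $m$ all these indices lie in $[0,M-1]$, so $G$ has the form (10). Hence $h(m-x)=(-1)^xG_x$ has the form (9).

Substitute $t=t_0+u/\sqrt m$ in the integral formula for the coefficient $G_x$. This gives
$$G_x=e^{-ixt_0}\,\Gamma_m\Big(\frac{x-m\bar p}{\sqrt m}\Big),\qquad\Gamma_m(y)=\int \phi_m(u)e^{-iyu}\,du,$$
where
$$\phi_m(u)=\frac{G(e^{i(t_0+u/\sqrt m)})}{2\pi\sqrt m}\,e^{-i\bar p\sqrt m\,u}\,\mathbb 1_{\{|u|\le\pi\sqrt m\}}.$$

For $|t-t_0|\le\pi$ we have $(1+\cos\Delta(t))/2\le e^{-c(t-t_0)^2}$. Hence $|\phi_m(u)|\le Ce^{-cu^2}$, and $\Gamma_m$, $\Gamma_m'$, $\Gamma_m''$ are uniformly bounded. By the choice of $M_1$, the linear part of the phase of $\phi_m$ tends to zero. A second-order expansion of $\Delta$ then shows that $\phi_m(u)\to z_0e^{-z_1u^2}$ pointwise, with $z_0\ne0$ and $\operatorname{Re}z_1=\gamma\Theta'(t_0)^2/4>0$. By dominated convergence, $\Gamma_m$ converges uniformly to a complex Gaussian function, which has no zeros.

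Thus $h(s)=A(s)e^{i(\pi+t_0)s}$, where $A(s)$ is a unimodular constant times $\Gamma_m((mp-s)/\sqrt m)$. This function $A$ is slowly varying, and $|A(s)|\ge c$ for $|s-mp|\le\sqrt m$. On that range $\mu(s)\ge cm^{-1/2}$, which proves (11). ∎
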